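# Near-Optimal Training Sets for Robust Generalization of Finite-State Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that fits its training strings can still fail when the process generating the strings changes. Dan, Bastani, and Roth (2022) study this failure for a regular language whose strings come from Markov chains on its deterministic finite automaton (DFA), and they propose supervising the DFA's states as a remedy. We determine the best guarantee that fitting the data can give for all models with at most $k$ states, even when the data are chosen optimally. Our bounds are tight up to powers of $\log k$.

Fix a strongly connected DFA with states $S$, at least two letters $\Sigma$, and both accepting and rejecting states. Let $d=|S|(|\Sigma|-1)$. The smallest training set that forces every fitting model to have error at most a given constant on *all* chains has $\tilde\Theta(k^{d^2+d+2})$ strings. With state supervision, and the label read from the predicted state, it has $\tilde\Theta(k^{d^2+1})$ strings. For parity, the exponents are $8$ and $5$. We also solve the problem for chains of expected length at most $T$, for every $T\ge\log^{12}k$. There, state supervision saves a factor $\tilde\Theta(\min\{\log T,k^{d+1}\})$. The lower bounds persist when all test chains have emission distributions within any fixed $\epsilon>0$ of one another.

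## 1 Introduction

Sequence models often lose accuracy when the statistics of their inputs change, although the rule that assigns labels stays the same. Dan et al. (2022) give a clean setting for studying this. A DFA supplies the labels, and strings are drawn from an *edge Markov chain*, a random walk on that DFA. A shift changes the probabilities of the walk.

For strings of length $T$ and a shift of size $\epsilon$ per state, they bound the additional error by $2T|S|^{T+1}\epsilon$ for an end-to-end classifier and by $2T^2\epsilon$ for a compositional one, which learns the transition table. Their experiments approximate compositional learning by *state sequence auxiliary supervision* (SSAS), in which a recurrent network is also trained to predict the current DFA state.

In this paper, we ask how far guarantees of this kind can be improved. We allow two advantages. First, the training data may be designed freely, with full knowledge of the DFA. Second, the model has at most $k$ states, as a recurrent network of finite precision does for some $k$. In return, we require one training set to work for every edge Markov chain. As in the bounds above, the guarantee must follow from the model's fit to the data alone.

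The answer is polynomial in $k$, even with no bound on the length of test strings. However, the exponent is then *quadratic* in the number $d$ of emission parameters. Intuitively, a $k$-state model can check whether the logarithms of the emission probabilities satisfy an integer relation with coefficients up to about $k$. By checking $d$ relations, it can single out one of about $k^{d^2}$ chains and misbehave there. It can also single out one of up to $k^{d+1}$ scales of string length. State supervision removes the second option but not the first.

**Contributions.** We formulate the design problem (Section 3). For strongly connected DFAs, we find the optimal number of training strings and the optimal constant in a transfer inequality, with and without state supervision, up to powers of $\log k$ (Section 4). For $\log^{12}k\le T\le k^{O(1)}$, both kinds of supervision need $\tilde\Theta(k\min\{k,\sqrt T\}^d)$ strings, whereas a transition table needs only $O(|S||\Sigma|)$. Thus, in the worst case, SSAS does not inherit the guarantee of compositional learning. We then specialize the results to parity (Section 5).

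## 2 Related Work

**Conformance testing and teaching.** Our training sets are approximate teaching sets in the spirit of Goldman and Kearns (1995). If a fitting model must be correct on *every* string, one obtains conformance testing, which needs exponentially many tests in the number of extra states (Vasilevskii, 1973; Chow, 1978). Recent work reduces this cost by restricting the structure of the model (Kruger et al., 2024; Vaandrager and Melse, 2025). We allow every $k$-state model and ask for accuracy under every edge Markov chain. We know of no earlier polynomial, length-independent bound for this requirement.

**Covariate shift and intermediate supervision.** Universal coding dominates a regular $d$-parameter family on strings of length $T$ by a single distribution, at a cost of about $T^{d/2}$ (Rissanen, 1986; Shtarkov, 1987). This is the classical source of our rate for $T\le k^2$. That cost diverges with $T$, and we determine what replaces it under bounded memory. Dwork et al. (2025) characterize how many randomly drawn domains suffice for domain generalization. Joshi et al. (2025), Hanneke et al. (2026), and Rajaraman et al. (2026) compare intermediate and final supervision for learning an unknown target. Our environments are designed, and our guarantee covers every shift in the family.

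**Finite memory and linear tests.** We use several known ideas. Random walks test the bias of a coin with finite memory (Hellman and Cover, 1970), and automata can simulate new coins from old ones (von Neumann, 1951; Mossel and Peres, 2005). Daca et al. (2016) consider distances between chains defined by automata of bounded size. Our lower bound uses the decision trees of Kane et al. (2019). Our upper bound uses random spanning forests (Wilson, 1996), a standard kind of exchange argument for branchings (see Schrijver, 2003), and the determinant argument that bounds threshold weights (Muroga et al., 1961).

## 3 Designing Training Data for Regular Languages

Fix a strongly connected DFA $M=(S,\Sigma,\delta,s_0,F)$ with $|\Sigma|\ge2$ and $\emptyset\ne F\ne S$. All languages in the experiments of Dan et al. have such a DFA. Put $n=|S|$ and $d=n(|\Sigma|-1)\ge2$. Let $s(x)$ be the state reached on input $x$, and let $f^*(x)=\mathbb 1(s(x)\in F)$.

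An *edge Markov chain* starts in $s_0$. In state $s$, it stops with probability $\lambda_s$. Otherwise it emits $\sigma\sim p_s$ and moves to $\delta(s,\sigma)$. We call $p=(p_s)$ its *emission table*. Let $\mathcal Q_T$ be the set of chains that stop almost surely and have expected length at most $T$. We allow $T=\infty$.

This is the generative model of Dan et al., whose closed-form bounds specialize it to a fixed length. They test on an equal mixture of a chain stopping in $F$ and a chain stopping outside $F$. Our results hold for these mixtures too, because the upper bounds cover each component and the lower bounds allow any choice of stopping state.

A *$k$-state model* is a deterministic automaton with at most $k$ states and an output attached to each state.

- An *end-to-end model* outputs a label $\hat f(x)$. It *fits* $x$ if $\hat f(x)=f^*(x)$.
- An *SSAS model* outputs a state $\hat s(x)\in S$, and its label is $\hat f(x)=\mathbb 1(\hat s(x)\in F)$. It *fits* $x$ if $\hat s(x')=s(x')$ for every prefix $x'$ of $x$, including $x$ itself.

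Write $L_Q=\mathbb P_{x\sim Q}[\hat f(x)\ne f^*(x)]$. For an SSAS model, let $L^{\rm ss}_P$ be the probability that it does not fit $x\sim P$.

Fix $\gamma\in(0,1)$. A set $\mathcal D\subset\Sigma^*$ is *sufficient* if every $k$-state model that fits all of $\mathcal D$ has $L_Q\le\gamma$ for all $Q\in\mathcal Q_T$. Let $N_{\rm e2e}$ and $N_{\rm ss}$ be the smallest sizes of sufficient sets for the two kinds of model.

We also consider transfer inequalities. Let $C_{\rm e2e}$ be the infimum of the $C\ge0$ for which some distribution $P$ on $\Sigma^*$ satisfies
$$L_Q\le C\,L_P+\gamma$$
for all $k$-state end-to-end models and all $Q\in\mathcal Q_T$. Define $C_{\rm ss}$ likewise for SSAS models, with $L_P^{\rm ss}$ in place of $L_P$. The distribution $P$ need not be Markov.

Logarithms have base $2$. Implied constants depend only on $M$ and on the fixed tolerances $\gamma,\epsilon,\beta$. Tildes hide powers of $\log k$, but never powers of $\log T$.

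## 4 Theoretical Analysis

### 4.1 Background on Covariate Shift

Two simple observations set the scale. First, suppose two chains emit exactly $T$ letters, and their emission distributions are within $\ell_1$ distance $\epsilon$ at each state. Coupling them letter by letter gives $L_Q\le L_P+T\epsilon/2$ for every classifier. This improves the shift term in both bounds quoted in the introduction, so comparing those bounds does not separate the two strategies.

Second, a training chain chosen independently of $k$ is exponentially inefficient. A $k$-state model can track $M$, count to about $k/n$, and give the wrong answer from then on. Its training error is $2^{-\Omega(k)}$, yet its error exceeds $\gamma$ on a chain of expected length $O(k)$.

With designed data, two quantities govern the answer. Put $\ell=\log T$ and
$$A=\min\{k,\sqrt T\}^{d}\,\min\{\ell,k^d\}^{d-1},\qquad \Gamma=\min\{\ell,k^{d+1}\}.$$
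Informally, $A$ counts the emission tables that a $k$-state model can tell apart, and $\Gamma$ counts the length scales.

### 4.2 End-to-End Learning with Designed Data

We first show that a small family of chains exposes every large error. Let $Q_{p,s,\lambda}$ be the chain with emission table $p$ that stops only in state $s$, where it does so with probability $\lambda$.

**Lemma 4.1 (Covering).** *Let $k\ge2$ and $2\le T\le\infty$. There are a set $\mathcal E$ of $O(A)$ positive emission tables and sets $\Lambda_{p,s}\subset(0,1)$ of size $O(\Gamma)$ with the following property. Let $Q\in\mathcal Q_T$, and let $E$ be recognized by the product of $M$ with a $k$-state automaton, with any accepting set. Then*
$$Q(E)\le 16n4^d\,Q_{p,s,\lambda}(E)+\gamma/2$$
*for some $p\in\mathcal E$, $s\in S$, and $\lambda\in\Lambda_{p,s}$. For finite $T$, these chains have expected length $T^{O(1)}$.*

The proof is in Appendix A.1.

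For the lower bound, it is not enough to find many chains that automata can tell apart, since one designed string might imitate many chains at once. We construct languages that are disjoint as sets of strings.

**Lemma 4.2 (Packing).** *Fix $\epsilon,\beta\in(0,1)$. Let $k$ be sufficiently large and $\log^{12}k\le T\le\infty$. There are a set $\Phi$ of size $\tilde\Omega(A)$, integers $J=\tilde\Omega(\Gamma)$ and $I=\tilde\Omega(k)$, languages*
$$U_{\phi,j}\subseteq U_\phi\qquad(\phi\in\Phi,\ 0\le j<J),$$
*and a map $\mathrm{tag}:\bigcup_\phi U_\phi\to\{1,\dots,I\}$ with the following properties. For a set $Z$ of tags, write $U[Z]=\{x\in U:\mathrm{tag}(x)\notin Z\}$.*

*(a) The $U_\phi$ are pairwise disjoint and closed under appending letters. The $U_{\phi,j}$ are pairwise disjoint.*

*(b) Every $U_\phi[Z]$ and $U_{\phi,j}[Z]$ is recognized by an automaton with at most $k$ states that also tracks $s(x)$.*

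*(c) For all $\phi$, $j$, and $s\in S$, some $Q\in\mathcal Q_T$ that stops only in $s$ satisfies*
$$Q(U_{\phi,j}[Z])\ge1-2\beta-|Z|/I\quad\text{for every }Z.$$
*The emission distributions of all these chains are within $\ell_1$ distance $\epsilon$ of one another.*

The proof is in Appendices A.2–A.4. The two lemmas give matching bounds.

**Theorem 4.3.** *For $M$ as in Section 3, sufficiently large $k$, and $\log^{12}k\le T\le\infty$,*
$$C_{\rm e2e}=\tilde\Theta(A\Gamma),\qquad N_{\rm e2e}=\tilde\Theta(kA\Gamma).$$
*In particular, $N_{\rm e2e}=\tilde\Theta(k^{d^2+d+2})$ when $T=\infty$. For each fixed $\epsilon>0$, the lower bounds already hold for a family of test chains whose emission distributions are pairwise within $\ell_1$ distance $\epsilon$.*

The proof is in Appendix A.5. The upper bound is attained by independent samples from an explicit mixture of edge Markov chains. Hence no hand-crafted training set improves on randomizing the training chain by more than a power of $\log k$.

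### 4.3 Learning with State Supervision

With state supervision, a long string tests all of its prefixes, so it covers many length scales at once. In the worst case, this accounts for the entire gain, up to powers of $\log k$.

**Theorem 4.4.** *Under the assumptions of Theorem 4.3,*
$$C_{\rm ss}=\tilde\Theta(A),\qquad N_{\rm ss}=\tilde\Theta(kA).$$
*In particular, $N_{\rm ss}=\tilde\Theta(k^{d^2+1})$ when $T=\infty$. The lower bounds again hold for test chains with pairwise $\epsilon$-close emission distributions.*

This is also proved in Appendix A.5. It follows that
$$N_{\rm e2e}/N_{\rm ss}=\tilde\Theta\big(\min\{\log T,k^{d+1}\}\big).$$

The gain requires the label to be read from the predicted state. Suppose instead that the label is a separate output, supervised only at the end of the string. Then the lower bounds of Theorem 4.3 apply unchanged, because the models in their proof track $s(x)$ exactly and can incur zero auxiliary loss.

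A fully compositional model, consisting of a transition table on $S$ and a set of accepting states, behaves very differently. It is determined by $n|\Sigma|+n$ annotated strings, one through each edge and one ending in each state. In our setting, most of its advantage therefore comes from having no memory beyond the predicted state.

## 5 Case Study: The Parity Language

Parity is the main example of Dan et al., and it has $d=2$. Theorems 4.3 and 4.4 give the following optimal numbers of strings, up to powers of $\log k$.

| Bound on expected test length | End-to-end | SSAS |
|---|---|---|
| $\log^{12}k\le T\le k^2$ | $kT$ | $kT$ |
| $k^2\le T\le k^{O(1)}$ | $k^3$ | $k^3$ |
| $T=2^{k^\alpha}$, $0<\alpha\le2$ | $k^{3+2\alpha}$ | $k^{3+\alpha}$ |
| $T=2^{k^\alpha}$, $2\le\alpha\le3$ | $k^{5+\alpha}$ | $k^5$ |
| $2^{k^3}\le T\le\infty$ | $k^8$ | $k^5$ |

In the first row, the length of a string limits what the model can infer about the chain. In the second, the model's memory is the limit. In the remaining rows, very rare letters become observable and the cost rises again before it saturates.

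## 6 Conclusion

For a fixed strongly connected DFA, we have found how much designed data is needed to force every $k$-state model to generalize to all edge Markov chains, and how much state supervision saves. Both answers are tight up to powers of $\log k$.

We count strings rather than letters, and the largest exponents involve exponentially long strings. The lower bounds concern guarantees that follow from fit and model size alone. They do not rule out better behavior from a particular algorithm, such as gradient descent or selection of the smallest consistent automaton. They do show that proving such behavior requires a further property of the algorithm or architecture. Identifying such a property for recurrent networks, and treating DFAs that are not strongly connected, are natural next steps.

## A Proofs

Fix a letter $\sigma_0$. We parametrize positive emission tables by $\theta\in\mathbb R^d$, setting
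$$p_s(\sigma)\propto2^{-\theta_{s,\sigma}},\qquad\theta_{s,\sigma_0}=0.$$
We number the pairs $(s,\sigma)$ with $\sigma\ne\sigma_0$ by $i=1,\dots,d$.

### A.1 Proof of Lemma 4.1

Let $\gamma'=\gamma/(8n)$. We modify $Q$ in five steps. If $T=\infty$, run the argument with any finite $T>k^2$ that bounds the expected length of $Q$. The resulting chain lies in the grid of Step 5 for $\ell=\infty$.

**Step 1: Choose a stopping state.** The chain has at most $T+1$ opportunities to stop, in expectation. Hence the probability that it stops in a state with $\lambda_s<\gamma'/(T+1)$ is at most $\gamma'$. So some $s_*$ with $\lambda_{s_*}\ge\gamma'/(T+1)$ satisfies
$$Q(E)\le nQ(E_*)+\gamma',\qquad E_*=\{x\in E:s(x)=s_*\}.$$

**Step 2: Make the emissions positive.** We replace $p$ by a positive table $p'$ so that the new chain $Q_1$ satisfies $Q(E_*)\le Q_1(E_*)+\gamma'$. It still stops almost surely, since $M$ is strongly connected.

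If $T>k^2$, mix each $p_s$ with the uniform distribution, giving the latter weight $\gamma'/T$. Coupling letter by letter proves the inequality.

If $T\le k^2$, let $\zeta=c/\sqrt T$ for a small constant $c$. In each state, set aside a most likely letter. For each other letter, round $\sqrt{p_s(\sigma)}$ up to a positive multiple of $\zeta$. Give the remaining mass to the letter set aside. Each rounded entry has $(p'-p)^2/p'\le4\zeta^2$. The remaining entry changes by $O(\zeta)$ and stays above $1/(2|\Sigma|)$. Thus $\mathrm{KL}(p_s\|p'_s)=O(\zeta^2)$, and the chain rule gives $\mathrm{KL}(Q\|Q_1)=O(c^2)$. Pinsker's inequality proves the claim. There are $O(T^{d/2})$ possible tables $p'$.

**Step 3: Stop in one state only.** Let $\lambda$ be the power of $1/2$ in $[\lambda_{s_*}/2,\lambda_{s_*})$, and let $Q_2=Q_{p',s_*,\lambda}$. For a string ending in $s_*$, no continuation probability decreases, and the final stopping probability is at least half of what it was. Hence $Q_1(E_*)\le2Q_2(E)$.

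There are $O(\ell)$ possible values of $\lambda$, so this completes the cover when $T\le k^2$. From now on, assume $T>k^2$.

**Step 4: Bound the parameters in terms of $k$.** Describe $Q_2$ by $\xi=(\theta,\tau)$, where stopping in $s_*$ has weight $2^{-\tau}$ alongside the letter weights $2^{-\theta_{s_*,\sigma}}$. Steps 2 and 3 give $\|\xi\|_1=O(\ell)$.

Let $V$ be the states of the product automaton. A *forest* $\omega$ assigns to each vertex of $V$ a letter or, at vertices over $s_*$, possibly "stop", in such a way that following the assignments from any vertex leads to a stop. Let $a(\omega)\in\{0,\dots,k\}^d$ count its uses of each pair $(s,\sigma)$ with $\sigma\neq\sigma_0$, and let $j(\omega)$ count its stops. Define its *cost* as
$$\langle a(\omega),\theta\rangle+j(\omega)\tau.$$

We use the following theorem of Wilson (1996). For a finite absorbing chain, draw a forest with probability proportional to the product of its transition probabilities. Then its path from a given vertex has the law of the loop-erased trajectory from that vertex.

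In our chain, this product is proportional to $2^{-\text{cost}}$, since the normalizing factors are common to all forests. Therefore $Q_2(E)$ is the probability of a fixed set of forests under this law, namely those in which the initial vertex leads to a stop at an accepting vertex.

Let $\omega^*$ have minimum cost, and let $e(\omega)\ge0$ be the excess of the cost of $\omega$ over that of $\omega^*$.

*Claim. Every forest $\omega$ is joined to $\omega^*$ by a sequence of forests along which the cost never increases and $j$ changes by at most one per step.*

Suppose $j(\omega_1)<j(\omega_2)$. The forest $\omega_2$ partitions $V$ into $j(\omega_2)$ trees, according to the stop that is reached. One of these trees, $V'$, contains no stop of $\omega_1$. Swap the two assignments on $V'$.

In the modified $\omega_1$, a path either reaches an old stop, or enters $V'$ and follows that tree to its stop. In the modified $\omega_2$, a path in $V'$ must leave $V'$, and a path outside $V'$ never enters it. So both are forests. The first has gained one stop, the second has lost one, and their total cost is unchanged.

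If $j(\omega)\ne j(\omega^*)$, apply this swap to $\omega$ and $\omega^*$. The modified $\omega^*$ costs no less than before. Hence the modified $\omega$ costs no more, and its number of stops is one closer to $j(\omega^*)$. Repeat with the original $\omega^*$ until the numbers agree, and then move directly to $\omega^*$. This proves the claim.

Let $B=\lceil nk\log(|\Sigma|+1)+\log(1/\gamma')\rceil=O(k)$, so that there are at most $\gamma'2^B$ forests. Let $\mathcal H=\{-k,\dots,k\}^d\times\{-1,0,1\}$. Consider the polyhedron of all $\xi'$ such that, for each $q\in\mathcal H$,
$$\langle q,\xi'\rangle=\langle q,\xi\rangle\ \text{ if }|\langle q,\xi\rangle|<B,\qquad \langle q,\xi'\rangle\ge B\ \text{ if }\langle q,\xi\rangle\ge B.$$

By the claim, $e(\omega)$ is a sum of nonnegative terms $\langle q,\xi\rangle$ with $q\in\mathcal H$. Hence $\min\{e(\omega),B\}$ is unchanged when $\xi$ is replaced by $\xi'$. The two forest laws therefore agree conditionally on $e<B$, and each gives $e\ge B$ probability at most $\gamma'$. So the chain $Q_3$ with parameter $\xi'$ satisfies $Q_2(E)\le Q_3(E)+\gamma'$.

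The polyhedron contains $\xi$. It lies in a closed orthant, because $\mathcal H$ contains the signed unit vectors. Thus $\|\xi'\|_1$ is linear on it and is minimized at a vertex. Choose this vertex, so that $\|\xi'\|_1\le\|\xi\|_1=O(\ell)$.

The vertex solves $d+1$ independent equations with rows in $\mathcal H$ and right-hand sides in $[-B,B]$. The determinant is a nonzero integer, and the last column has entries in $\{-1,0,1\}$. Cramer's rule gives
$$|\theta'_i|\le(d+1)!\,Bk^{d-1},\qquad|\tau'|\le(d+1)!\,Bk^d.$$
Altogether, $\|\theta'\|_\infty\le R_*$ for some $R_*=O(\min\{\ell,k^d\})$, and $|\tau'|=O(\Gamma)$.

**Step 5: Round to a grid.** We use three operations.

1. Multiply $(\theta',\tau')$ by $\rho\in[1-1/B,1]$. No weight $2^{-e(\omega)}$ decreases. Weights with $e<B$ at most double, and the others now sum to at most $2\gamma'\le2$. The original total is at least $1$, so each forest keeps at least $1/4$ of its probability.
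2. Change each coordinate of $\theta'$ by at most $1/k$. Each cost changes by at most $d$, so each forest keeps at least $4^{-d}$ of its probability.
3. Round $\tau'$ up to an integer. As in Step 3, each string keeps at least half of its probability.

If $\|\theta'\|_\infty\le1$, round $\theta'$ to $k^{-1}\mathbb Z^d$, which gives $O(k^d)$ possibilities. Otherwise, use the first operation to make $\|\theta'\|_\infty$ equal to some $R_i=(1-1/B)^{-i}$ with $i\ge0$. Keep one largest coordinate and round the others to $k^{-1}\mathbb Z$. Since $d\ge2$, the number of possibilities is at most
$$\sum_{i:R_i\le R_*}2d\,(2kR_i+3)^{d-1}=O\big(B(kR_*)^{d-1}\big)=O(A).$$
Finally round $\tau'$, which gives $O(\Gamma)$ possibilities.

The resulting chain $Q_4$ has $Q_3(E)\le8\cdot4^dQ_4(E)$. Combining the five steps,
$$Q(E)\le16n4^d\,Q_4(E)+(3n+1)\gamma'\le16n4^d\,Q_4(E)+\gamma/2.$$

In both grids, the emission probabilities and the stopping probability are at least $2^{-O(\ell)}$. From any state, the chain then stops within $n$ steps with probability at least $2^{-O(\ell)}$. Its expected length is therefore $T^{O(1)}$. ∎

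### A.2 A Walk That Tests a Linear Form

**Lemma A.1.** *Suppose coin $i\in\{0,\dots,d\}$ has odds $2^{-\bar\theta_i}$ of heads, where $\|\bar\theta\|_\infty\le R$ and $R\ge1$. Let $z\in\mathbb Z^{d+1}$ be nonzero and let $w=\|z\|_1$. There is a nearest-neighbor walk on $\{-w,\dots,w\}$, started at $0$ and absorbed at $\pm w$, whose rules depend only on $z$ and which uses one toss per step, such that*
$$\mathbb P[\text{the walk ends at }+w]=\frac1{1+2^{\langle z,\bar\theta\rangle}}.$$
*Conditionally on either outcome, its expected duration is at most $w^22^{c_1R}$, for an integer $c_1=c_1(d)$.*

*Proof.* Take $|z_i|$ copies of the signed unit vector $\operatorname{sign}(z_i)e_i$, and place them at the times $1/|z_i|,2/|z_i|,\dots,1$. List all copies in time order as $g_1,\dots,g_w$, breaking ties arbitrarily, and extend the list periodically to $\mathbb Z$. A prefix ending at time $\alpha$ contains between $\alpha|z_i|-1$ and $\alpha|z_i|$ copies of the $i$-th vector. Hence
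$$\Big\|\sum_{u=1}^tg_u-\frac tw z\Big\|_1\le2(d+1)\qquad(0\le t\le w).$$

At position $t$, step right with odds $2^{-\langle g_t,\bar\theta\rangle}$, using one coin or its negation. Put $y=\langle z,\bar\theta\rangle$. Let $\rho_t$ be the resistance of the edge $(t,t+1)$, defined by $\rho_0=1$ and $\rho_t/\rho_{t-1}=2^{\langle g_t,\bar\theta\rangle}$. Then $\rho_{t+w}=2^y\rho_t$, and the gambler's ruin formula gives
$$\mathbb P[\text{end at }+w]=\frac{\sum_{t=-w}^{-1}\rho_t}{\sum_{t=-w}^{w-1}\rho_t}=\frac1{1+2^y}.$$

Moreover, $|\log\rho_t-ty/w|\le2(d+1)R$. Suppose $y\le0$. From an interior position $t$, the walk steps right and reaches $w$ without returning to $t$ with probability at least
$$2^{-R-1}\frac{\rho_t}{\sum_{u=t}^{w-1}\rho_u}\ge\frac{2^{-O(R)}}w.$$
For $y\ge0$, the same holds to the left. So the expected number $G_t$ of visits to $t$, starting from $t$, is at most $w2^{O(R)}$.

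Let $\psi(t)$ be the probability of a given outcome, starting from $t$. Conditionally on that outcome, the expected number of visits to $t$ is
$$\frac{\mathbb P[\text{hit }t]\,G_t\,\psi(t)}{\psi(0)}\le G_t.$$
Summing over $t$ proves the duration bound. ∎

### A.3 Integer Vectors Determined by Small Relations

**Lemma A.2.** *Let $1\le r\le K$ and $C_0\ge4d3^d$ be integers. Put $W=C_0Kr^{d-1}$ and $C_1=2dC_0$. Call $\phi\in\{W+1,\dots,2W\}^d$ good if $|\langle a,\phi\rangle|>K$ for every nonzero $a\in\{-r,\dots,r\}^d$.*

*(i) At least $W^d/2$ vectors are good.*

*(ii) A good $\phi$ is uniquely determined by the signs, in $\{-,0,+\}$, of $b+\langle a,\phi\rangle$ over*
$$H=\{(b,a)\in\mathbb Z^{1+d}:|b|\le C_1K,\ \|a\|_\infty\le C_1r\}.$$

*(iii) If $\phi$ is good and $1\le J\le Kr^d$, there are integers $0=y_0<\dots<y_{J-1}\le4C_1J$ of the form $y_v=b_v+\langle a_v,\phi\rangle$, where $(b_v,a_v)\in\mathbb Z^{1+d}$, $|b_v|\le K$, and $\|a_v\|_\infty\le r$.*

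*Proof.* (i) At most $2d(3j)^{d-1}$ integer vectors $a$ have $\|a\|_\infty=j$. For each, fix all coordinates of $\phi$ except one where $|a_i|=j$. At most $2K/j+1\le3K/j$ values of that coordinate give $|\langle a,\phi\rangle|\le K$. The fraction of vectors that are not good is therefore at most
$$\sum_{j=1}^r2d\,3^dj^{d-2}\frac KW\le\frac{2d3^d}{C_0}\le\frac12.$$

(ii) Consider the symmetric convex body $\{a\in\mathbb R^d:\|a\|_\infty\le r,\ |\langle a,\phi\rangle|\le K\}$. For $a$ uniform in the cube, $\langle a,\phi\rangle$ has an even, log-concave density supported in $[-2dWr,2dWr]$. So the body has volume at least
$$(2r)^d\frac K{2dWr}=\frac{2^d}{C_1}.$$

Let $\mu_1\le\dots\le\mu_d$ be its successive minima with respect to $\mathbb Z^d$. By Minkowski's second theorem, their product times the volume is at most $2^d$. Goodness gives $\mu_1>1$, so $\mu_d\le C_1$. Hence there are $d$ linearly independent integer vectors $a$ with $(-\langle a,\phi\rangle,a)\in H$. The corresponding signs are zero, and these $d$ equations determine $\phi$.

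(iii) By goodness, the values $b+\langle a,\phi\rangle$ with $b\in\{0,\dots,K\}$ and $a\in\{0,\dots,r\}^d$ are distinct. There are at least $Kr^d$ of them, all in $[0,2C_1Kr^d]$. Sort them and form at least $Kr^d/(2J)$ disjoint groups of $J$ consecutive values. Some group has diameter at most $4C_1J$. Subtract its smallest member from each of its members. ∎

### A.4 Proof of Lemma 4.2

We use Corollary 1.9 of Kane et al. (2019), in the numbering of the arXiv version:

> If $H\subset\mathbb Z^D$ and $\|q\|_\infty\le w$ for all $q\in H$, then a deterministic ternary decision tree of depth $O(D\log(Dw)\log|H|)$ determines all signs $\operatorname{sign}\langle q,\xi\rangle$, $q\in H$, for every $\xi\in\mathbb R^D$. It queries only signs of $\langle q,\xi\rangle$ with $q\in H\cup(H-H)$.

**Parameters.** Let $\Delta=\lceil\log k\rceil$ and $K_0=\lfloor\min\{k,\sqrt T\}/\log^6k\rfloor\ge1$. Fix an integer $C_0\ge4d3^d$ with $2|\Sigma|2^{-C_0}\le\epsilon$. There are two cases.

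- If $\ell\le\log^3k$, let $r=J=1$.
- If $\ell>\log^3k$, let $r=\min\{K_0,\lfloor(\ell/\log k)^{1/d}\rfloor\}$, and let $J$ be the largest power of two not exceeding $\min\{Kr^d,\ell/\log^2k\}$.

In both cases, $m=\lfloor K_0/r\rfloor$ and $K=mr\in[K_0/2,K_0]$. Let $\Phi$ be the set of good vectors from Lemma A.2. Then
$$|\Phi|\ge K^d(r^d)^{d-1}=\tilde\Omega(A),\qquad J=\tilde\Omega(\Gamma).$$
In the first case, this holds because $\ell$ is at most a power of $\log k$. In the second, it holds because $K=\tilde\Omega(k)$ and $r^d=\tilde\Omega(\min\{\ell,k^d\})$.

Associate with $\phi$ the emission table $\theta=\phi/m$. Its coordinates lie in $(R/2,R]$, where $R=2C_0r^d$. Every state then emits $\sigma_0$ with probability at least $1-\epsilon/2$, which gives the closeness asserted in (c). Put $\bar\theta=(1,\theta)$.

Every walk from Lemma A.1 used below has $w\le c_2K\Delta\le k$, for a constant $c_2$. Its expected duration, given either outcome, is at most
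$$t_{\rm w}=(c_2K\Delta)^22^{c_1R}.$$

**Reading coins from a string.** First consider an infinite string drawn from $\theta$ without stopping. To toss coin $i=(s,\sigma)$, read letters until $\sigma$ or $\sigma_0$ is emitted from state $s$, and report heads for $\sigma$. The odds are $2^{-\theta_i}$, independently of the past.

To obtain a fair bit, toss coin $1$ in pairs until the two results differ, and report the first. To toss coin $0$, whose odds are $1/2$, use pairs of fair bits: one outcome means heads, two mean tails, and the fourth means repeat.

A *tick* is the segment of the string consumed by the following procedure.

1. Produce one fair bit and one toss of each coin $0,\dots,d$.
2. Produce a *delimiter bit*, equal to $1$ exactly when $2c_1+2$ further tosses of coin $1$ and $2\Delta$ further fair bits are all heads.
3. Read letters until $M$ is in $s_0$.

This parsing rule does not depend on $\phi$, and it applies to any string. For a finite string, we ignore an incomplete last tick. The parser needs $O(\log k)$ states, including the state of $M$.

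Under $\theta$, the ticks are independent and identically distributed, and the outputs within a tick are independent. All emission probabilities are at least $2^{-R}/|\Sigma|$ and $M$ is strongly connected, so a tick has expected length at most $2^{O(R)}\log k$. The probability $\eta$ that the delimiter bit equals $1$ satisfies
$$2^{-O(R)}k^{-2}\le\eta\le2^{-(c_1+1)R}k^{-2},\qquad\text{so}\qquad\eta t_{\rm w}\le\tfrac12.$$

We define the languages in three consecutive stages. Each walk takes one step per tick.

**Stage 1: The tag.** Let $I$ be the largest power of two not exceeding $k/\log^2k$. The fair bits of the first $\log I$ ticks specify the tag.

**Stage 2: Identifying the emissions.** Take the decision tree for the set $H$ of Lemma A.2. Its depth is $O(\log^2k)$. Follow its path on input $(1,\phi)$. For each query $(b,a)$ on this path, in order, run the two walks with
$$z^\pm=\Delta\,(2b\pm1,\ 2ma).$$
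Writing $y=b+\langle a,\phi\rangle\in\mathbb Z$, we have $\langle z^\pm,\bar\theta\rangle=\Delta(2y\pm1)$. So each walk has a *likely outcome*, which fails to occur with probability at most $2^{-\Delta}\le1/k$. The three possible signs of $y$ give three different pairs of likely outcomes.

Let $U_\phi$ consist of the strings on which all these walks finish with their likely outcomes. It is closed under appending letters. By Lemma A.2(ii), distinct good vectors follow distinct paths. Up to and including the first query on which their answers differ, they run the same walks on the same ticks. At that query, they require different outcomes. Hence the $U_\phi$ are disjoint.

**Stage 3: Identifying the length scale.** Let $h=\log J=O(\log k)$. If $h=0$, put $U_{\phi,0}=U_\phi$ and $y_0=0$.

Otherwise, cut the remaining ticks into *slots*, each ending with the next tick whose delimiter bit is $1$. Arrange $1,\dots,J-1$ in a complete binary search tree with depths $0,\dots,h-1$, and take $y_v,b_v,a_v$ from Lemma A.2(iii).

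A node $v$ at depth $i$ uses the slots numbered $i$ modulo $h$. In each such slot, it starts a fresh walk with $z=\Delta(b_v,ma_v)$. We say that $v$ *fires* when this walk reaches its positive end within the slot. For fixed $\phi$, whether $v$ fires is determined by the string.

A slot lasts at least $t$ ticks with probability at least $1-\eta t$, independently of the walk. By Lemma A.1 and $\eta t_{\rm w}\le1/2$, the probability $\pi_v$ that $v$ fires in one of its slots satisfies
$$\tfrac14\,2^{-\Delta y_v}\le\pi_v\le2^{-\Delta y_v}.$$

For $0\le j<J$, consider the search path of $j+\frac12$. Call its nodes $v\le j$ *early* and its nodes $v>j$ *late*. Let $U_{\phi,j}$ consist of the strings in $U_\phi$ on which no late node fires, and on which the sequence of firings contains all early nodes, in increasing order, as a subsequence.

If $j<j'$, their paths share a node $v$ with $j<v\le j'$. This node fires on every string of $U_{\phi,j'}$ and on no string of $U_{\phi,j}$. This completes (a).

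**Counting states.** Combine the parser with a controller that is updated once per tick.

- Stage 1 needs $O(I)$ controller states to read the tag and reject it if it lies in $Z$.
- Stage 2 needs $O(K\Delta\log^2k)$ states, since only one path of the decision tree is checked.
- Stage 3 needs $O(h^2K\Delta)$ states. The search path has one node at each depth, so it suffices to store the slot number modulo $h$, the position of one walk, and the number of early nodes matched so far.

Multiplying by the size of the parser gives $O(I\log k+K\log^4k)=O(k/\log k)$. This is at most $k$ for large $k$, proving (b).

**Choosing the stopping probability.** Fix $\phi$, $j$, and $s$. On the infinite string, let $X$ be the number of ticks needed to read the tag, finish all walks of Stage 2 regardless of their outcomes, and see the early nodes fire in order.

Each early node $v$ needs at most $h/\pi_v$ further slots in expectation, and a slot has mean length $1/\eta$ ticks. Wald's identity gives, for a constant $c_3$,
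$$\mathbb EX\le t_j:=\Delta+c_3t_{\rm w}\log^2k+4h^22^{\Delta y_j}/\eta.$$

Mark each letter emitted from $s$ independently with probability $\lambda$. The prefix before the first marked letter has law $Q=Q_{p,s,\lambda}$, where $p$ is the table of $\theta$. Every tick emits a letter from $s$. So the probability $\nu$ that a tick contains a mark increases continuously from $0$ to $1$ with $\lambda$. Choose $\lambda$ so that $\nu=\beta/t_j$.

The sampled string belongs to $U_{\phi,j}[Z]$ unless one of four events occurs on the infinite string.

1. *The tag lies in $Z$.* This has probability $|Z|/I$.
2. *One of the first $X$ ticks is marked.* Since $X$ is a stopping time, this has probability at most $\nu\,\mathbb EX\le\beta$.
3. *A walk in Stage 2 has its unlikely outcome.* This has probability $O(\log^2k/k)$.
4. *A late node fires in a slot that begins no later than the first marked tick.* The expected number of slots beginning by then is at most $1+\eta/\nu=O(\log^2k)\,2^{\Delta y_j}$. Given the ticks before a slot, a late node fires in it with probability at most $2^{-\Delta(y_j+1)}$. So this event has probability $O(\log^2k/k)$.

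For large $k$, the total is at most $2\beta+|Z|/I$.

**Checking the length.** By Wald's identity, $Q$ has expected length at most $2^{O(R)}\log k/\nu$.

If $\ell\le\log^3k$, then $R=O(1)$ and $h=0$. The expected length is $O(K^2\log^5k)=O(T/\log^7k)$, which is at most $T$ for large $k$.

If $\log^3k<\ell<\infty$, the logarithm of the expected length is
$$O(\log k+R+\Delta J)=O(\log k+\ell/\log k),$$
which is at most $\ell$ for large $k$. For $T=\infty$, there is nothing to check. Thus $Q\in\mathcal Q_T$, proving (c). ∎

### A.5 Proof of Theorems 4.3 and 4.4

**Upper bounds.** Let $P$ be the uniform mixture of the $O(A\Gamma)$ chains in Lemma 4.1. Applying that lemma to the error set of an end-to-end model gives
$$L_Q\le C\,L_P+\gamma/2,\qquad C=O(A\Gamma).$$

For an SSAS model, apply the lemma to $E=\{x:\hat s(x)\ne s(x)\}$, which contains every label error. Let $P_{p,s}$ be the chain $Q_{p,s,\lambda}$ with the smallest $\lambda\in\Lambda_{p,s}$. For any $\lambda\in\Lambda_{p,s}$, we can couple $Q_{p,s,\lambda}$ and $P_{p,s}$ so that the first string is a prefix of the second. Hence $Q_{p,s,\lambda}(E)\le L^{\rm ss}_{P_{p,s}}$. The uniform mixture $P$ of the $O(A)$ chains $P_{p,s}$ therefore gives
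$$L_Q\le C\,L^{\rm ss}_P+\gamma/2,\qquad C=O(A).$$

In either case, a model with $L_Q>\gamma$ for some $Q\in\mathcal Q_T$ fits a sample from $P$ with probability at most $1-\gamma/(2C)$. There are $k^{O(k)}$ models. By a union bound, $O(Ck\log k)$ independent samples form a sufficient set with probability at least $1/2$.

**Lower bounds.** Apply Lemma 4.2 with $\beta=(1-\gamma)/4$. By (b), for each language $U[Z]$ there is a $k$-state model that is correct outside $U[Z]$ and gives the wrong label inside it. For SSAS, it outputs $s(x)$ outside $U[Z]$ and a state with the opposite label inside it.

Given any distribution $P$, one of the disjoint languages $U_{\phi,j}$ has $P$-probability at most $1/(|\Phi|J)$. By (c), the model that errs exactly there has $L_Q\ge1-2\beta=\gamma+2\beta$ for some $Q\in\mathcal Q_T$. Therefore
$$C_{\rm e2e}\ge2\beta|\Phi|J=\tilde\Omega(A\Gamma).$$

Next, suppose $|\mathcal D|\le\beta I|\Phi|J$. Some $U_{\phi,j}$ contains at most $\beta I$ strings of $\mathcal D$. Let $Z$ be the set of their tags. The model that errs exactly on $U_{\phi,j}[Z]$ fits $\mathcal D$, yet (c) gives $L_Q\ge1-3\beta>\gamma$ for some $Q\in\mathcal Q_T$. Therefore
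$$N_{\rm e2e}>\beta I|\Phi|J=\tilde\Omega(kA\Gamma).$$

For SSAS, repeat both arguments with the $|\Phi|$ languages $U_\phi$. Appending letters does not change the tag, so $U_\phi[Z]$ is closed under appending letters. The corresponding SSAS model therefore fits $x$ exactly when $x\notin U_\phi[Z]$. Since $U_\phi[Z]\supseteq U_{\phi,0}[Z]$, part (c) still supplies the test chain. We obtain
$$C_{\rm ss}\ge2\beta|\Phi|=\tilde\Omega(A),\qquad N_{\rm ss}>\beta I|\Phi|=\tilde\Omega(kA).$$

All test chains used here come from (c), so their emission distributions are pairwise within $\epsilon$. Finally, $T=\infty$ gives $A=k^{d^2}$ and $\Gamma=k^{d+1}$, which yields the stated exponents. ∎
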